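\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Key}{\operatorname{Key}}

\title{Explicit Asymptotically Perfect Codes for Any Number of $b$-Burst Deletions over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_q(n,(t,b))$ be the largest size of a $q$-ary code of length $n$ that corrects $t$ bursts of exactly $b$ deletions. For fixed $n,t,b$ with $b\mid n$ and $n\ge(t+2)b$, a nonconstructive matching argument shows that $M_q(n,(t,b))\sim q^{n-tb}/\binom{n-tb+t}{t}$ as $q\to\infty$. We prove that this formula holds within a factor $1\pm\eps$ for all $n\ge(t+2)b$, provided that $\log q\ge(\eps^{-1}t\log n)^{c}$, where $c$ is an absolute constant. Both the number of bursts and their length may grow with $n$. Our codes are explicit, with deterministic encoders and decoders that run in time polynomial in $n$ and $\log q$. Under the same condition on $q$, we also determine the asymptotic optimum for all shorter lengths. The main tool is a nonlinear variant of a Reed--Solomon syndrome. It tells the decoder the value of any log-space function of tags attached to the deleted symbols, at a cost essentially equal to the length of that value.
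\end{abstract}

\section{Introduction}

A decoder for deletions has to find out both which symbols were lost and where they stood. Suppose that $t$ bursts of $b$ consecutive symbols are deleted from a $q$-ary word of length $n$. Throughout the paper, we write
\[
T\triangleq tb,\qquad m\triangleq n-tb,\qquad K\triangleq\binom{m+t}{t}.
\]
The lost symbols have $q^T$ possible values, and the bursts have $K$ possible placements. A code that pays for each of these exactly once has about $q^m/K$ codewords. The greedy argument pays twice for the placement and gives only $q^m/K^2$.

In this paper, we construct codes of size $(1-\eps)q^m/K$ whenever the bit length of a symbol exceeds a fixed polynomial in $t$, $\log n$ and $1/\eps$. We first recall the related work and then describe the results.

\subsection{Previous Work and Relevant Results}

Let $\Sigma_q=\{0,\dots,q-1\}$. For $\bx\in\Sigma_q^n$, the ball $D_t^b(\bx)\subseteq\Sigma_q^m$ consists of the words that remain after $t$ disjoint substrings of length $b$ are removed from $\bx$. A \emph{$(t,b)$-burst-deletion-correcting code} is a set of words with pairwise disjoint balls, and $M_q(n,(t,b))$ is the maximum size of such a code. Ordinary deletions are the case $b=1$.

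For fixed $q,t,b$, the optimal redundancy is at least $t\log n-O(1)$ bits \cite{Lev66,KK13,WKYD26}. One burst can be corrected with $\log n+O(1)$ bits \cite{SLZG}. For $t=b=1$, the codes of Tenengolts \cite{Ten84} have size at least $q^{n-1}/n=q^m/K$ for every $q$.

Much less is known for $t\ge2$. Ye \emph{et al.} \cite{YSYGE} corrected two bursts with $5\log n+O(\log\log n)$ bits. En Gad recently lowered the greedy coefficient $2t$ of $\log n$ to $2t-1$ for fixed $t$ and $b$, first by an existence proof \cite{EG1} and then, over every fixed alphabet, by an efficient construction \cite{EG2}. Over large alphabets, synchronization strings give efficient codes whose rate approaches $m/n$ \cite{HS21}. Grishin and Zabokritskiy \cite{GZ26} constructed systematic two-deletion codes of size $q^{n-3}$ with $q=\Theta(n^7)$. None of these results for $t\ge 2$ reaches the order $q^m/K$.

That size is known to be attainable when the length is fixed and $q\to\infty$. Designs give it for special parameters \cite{Lev92,Bours95}. Kong, Tamo and Wei \cite{KTW25} proved that $M_q(n,(t,1))\sim q^m/K$ for all fixed $n$ and $t\le n-2$. Wang, Kong, Yaakobi and Duman \cite{WKYD26}, whose paper is our starting point, extended this to bursts. They asked for constructions that approach their bounds and can be decoded efficiently.

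The proof in \cite{WKYD26} finds a nearly perfect matching in the hypergraph of deletion balls. It gives no efficient encoder or decoder, and it treats the edge size $K$ as a constant. General matching theorems that allow the edge size to grow, such as \cite{ABKV03}, require the ratio of degree to codegree to be exponential in that size. Here this asks for symbols of $\Omega(K)$ bits, and $K$ is exponential in $n$ when, for example, $b=1$ and $t=n/2$.

\subsection{Our Results}

Define
\[
m^*\triangleq\min\bigl\{m,\;2\max\{m-b,0\}\bigr\},\qquad K^*\triangleq\binom{m^*+t}{t}.
\]
Thus $K^*=K$ when $n\ge(t+2)b$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $n,t,b$ be positive integers with $n>tb$, let $0<\eps\le1/2$, and let $q$ be an integer satisfying
\begin{equation}\label{eq:q}
\log q\ge\left(\frac{t\log n}{\eps}\right)^{c}.
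\end{equation}
Then
\[
(1-\eps)\frac{q^{n-tb}}{K^*}\le M_q(n,(t,b))\le(1+\eps)\frac{q^{n-tb}}{K^*}.
\]
The lower bound is attained by a code whose encoder and decoder are deterministic and run in time polynomial in $n$ and $\log q$. The polynomial does not depend on $t$, $b$ or $\eps$.
\end{theorem}

We point out three consequences.
\begin{itemize}
\item For $n\ge(t+2)b$ and $q$ as in \eqref{eq:q}, the optimal redundancy is $tb\log q+\log K\pm O(\eps)$ bits. The codes are asymptotically perfect: their balls cover all but an $\eps$ fraction of $\Sigma_q^m$. This solves the construction problem of \cite{WKYD26} over these alphabets.
\item For fixed $\eps$, symbols of $\poly(\log n)$ bits suffice for polylogarithmically many bursts of any length. Symbols of $\poly(n)$ bits suffice for all $t$ and $b$, including a constant fraction of deletions.
\item For $b<m<2b$, the correct denominator is $K^*<K$. The formula in \cite{WKYD26} is stated for all $m>b$, but its upper bound is proved under the assumption $b\mid n$, and it fails in this range (Example~\ref{ex:short}).
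\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is new already for $b=1$ and $t=2$. It makes no claim about fixed alphabets, and we have not tried to make $c$ small. Table~\ref{tab:compare} compares it with earlier lower bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Lower bounds on $M_q(n,(t,b))$.}\label{tab:compare}
\begin{tabular}{cccc}
\hline
Parameter regime & Code size & Efficient & Reference\\\hline
all $q,n,t,b$ & $q^m/K^2$ & no & greedy argument\\
$q,t,b$ fixed, $t\ge2$ & $q^m/n^{2t-1+o(1)}$ & yes & \cite{EG1,EG2}\\
$t=2$, $b=1$, $q=\Theta(n^7)$ & $q^{m-1}$ & yes & \cite{GZ26}\\
$n,t,b$ fixed, $q\to\infty$ & $(1-o(1))q^m/K$ & no & \cite{KTW25,WKYD26}\\
all $n,t,b$, with $q$ as in \eqref{eq:q} & $(1-\eps)q^m/K^*$ & yes & Theorem~\ref{thm:main}\\\hline
\end{tabular}
\end{table}

The construction rests on one identity. Interpolate a polynomial $f=\sum_{j\le m}f_jX^j$ at only $m$ points $\alpha_1,\dots,\alpha_m$. The coefficient of $X^{m-1}$ in the result is
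\begin{equation}\label{eq:idea}
f_{m-1}+f_m(\alpha_1+\dots+\alpha_m).
\end{equation}
So a decoder that holds exactly $m$ evaluations obtains one value of an affine function, at an argument determined by which symbols survived. It does not learn the function itself.

The perfect randomized encodings of Ishai and Kushilevitz \cite{IK02} turn such an affine evaluation into an arbitrary log-space computation. The randomness of the encoding is part of the message and is recovered afterwards, as in bits-back coding \cite{HvC93}, so only the output of the computation costs redundancy. We let this output describe the deleted positions. A related earlier idea is Wilson's use of vector spaces to separate overlapping blocks of a design \cite{Wil74}.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:layer} develops the tool just described. Section~\ref{sec:codes} constructs codes over alphabets whose size depends on $tb$, and Section~\ref{sec:rows} removes the dependence on $b$. Section~\ref{sec:upper} proves the upper bound and Theorem~\ref{thm:main}. Section~\ref{sec:concl} concludes.

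\section{Notations}\label{sec:not}

We write $[i:j]=\{i,\dots,j\}$ and $[n]=[1:n]$. Logarithms are binary, and $\poly(\cdot)$ denotes a polynomial bound with absolute constants. By decreasing $\eps$ by a factor of at most two, we assume that $1/\eps$ is an integer.

The bursts start at positions $p_1<\dots<p_t$ of $\bx$, where $p_{i+1}\ge p_i+b$. Symbols that are not deleted are \emph{survivors}. For $\rho\in[b]$, \emph{row $\rho$} of a word consists of the positions congruent to $\rho$ modulo $b$, as in the array representation of \cite{SWGY17,WKYD26}. Each burst deletes one symbol from each row, and every survivor stays in its row. Hence the subword formed by any $b'$ rows suffers $t$ bursts of length $b'$, and its received version can be read from the received word.

The \emph{rank} of a set $\{e_1<\dots<e_k\}\subseteq[0:N-1]$ is $\sum_i\binom{e_i}{i}$. This is a bijection from the $k$-subsets onto $[0:\binom Nk-1]$. The numbers $p_i-(i-1)(b-1)-1$ form a $t$-subset of $[0:m+t-1]$. Its rank, which lies in $[0:K-1]$, is the \emph{rank of the placement}.

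\emph{Efficient} means deterministic and polynomial in the word length and the bit length of a symbol. A set is \emph{indexable} if its size is efficiently computable and it has a bijection with an initial segment of the integers that is efficient in both directions. A set of words is indexable if the number of its members with a given prefix can be computed efficiently and the alphabet can be scanned efficiently \cite{Cover73}. The words with pairwise distinct symbols over any $\Sigma_q$ are indexable by mixed-radix expansion. A \emph{locating code} is an indexable code with an efficient decoder that, after $t$ bursts of length $b$, returns both the codeword and the set of deleted positions. All balls of a locating code have size $K$.

A \emph{log-space function} is a map on binary strings computed by a deterministic Turing machine with logarithmic work space. These functions are closed under composition. They include sorting, table look-up, iterated addition, iterated multiplication and integer division \cite{HAB02}. Therefore they include ranks of sets and of permutations, and mixed-radix encoding. We use only finitely many such functions. Numerical parameters are always part of their input and are suppressed from the notation. Finally, the field $\F_{2^D}$ can be constructed deterministically in time $\poly(D)$ \cite{Shoup90}.

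\section{Syndromes That Report on the Deleted Symbols}\label{sec:layer}

In this section, position $i\in[n]$ carries a \emph{tag} $\tau_i\in\{0,1\}^\lambda$ and a \emph{payload} $w_i\in\{0,1\}^\Lambda$. The tags are pairwise distinct, and any $T$ positions may be deleted. The encoder also holds a string $\sigma$ of a fixed length $|\sigma|$, called the \emph{secret}, which the decoder does not know at first.

\begin{theorem}\label{thm:layer}
Fix a log-space function $F$. Let $n>T\ge1$, $m=n-T$, $R\ge1$ and $0<\eta<1$. For a set $\Delta$ of $T$ tags, regard $F(\sigma,\Delta)$ as an element of $[0:R-1]$. There is a number
\[
\Lambda_0\le\poly(T,\lambda,|\sigma|,\log R,\log(1/\eta))
\]
such that the following holds for every $\Lambda\ge\Lambda_0$. For each secret $\sigma$ and each sequence $\tau$ of distinct tags, there is an efficiently computable map
\[
H_{\sigma,\tau}:(\{0,1\}^\Lambda)^n\to[0:M-1],\qquad M\le(1+\eta)R\,2^{\Lambda T},
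\]
with the properties below. For $I\subseteq[n]$ with $|I|=m$, the \emph{view} consists of $H_{\sigma,\tau}(\bw)$ and the set $\{(\tau_i,w_i):i\in I\}$.
\begin{enumerate}
\item[(a)] The \emph{report} $F(\sigma,\{\tau_i:i\notin I\})$ is efficiently computable from the view alone.
\item[(b)] The word $\bw$ is efficiently computable from the view, $\sigma$ and $\tau$.
\item[(c)] Given $\sigma$ and $\tau$, the set $H_{\sigma,\tau}^{-1}(0)$ is indexable and has size $Z\ge(1-\eta)2^{\Lambda m}/R$.
\end{enumerate}
The numbers $M$ and $Z$ do not depend on $\sigma$ or $\tau$.
\end{theorem}

We call this structure a \emph{reporting layer} of \emph{range} $R$. Correcting $T$ erasures in $\bw$ already takes $2^{\Lambda T}$ syndrome values, so the report costs only a further factor $(1+\eta)R$.

We need two lemmas. The first is the perfect randomized encoding of branching programs \cite{IK02,AIK06}, rewritten so that its randomness is read from a given vector $a$.

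\begin{lemma}\label{lem:enc}
Let $\Phi$ be a log-space function, with $\Phi(\sigma,z)\in\F_2^r$ for $z\in\F_2^D$. There are $\ell\le\poly(|\sigma|,D,r)$ and polynomial-time maps
\[
\Dec:\F_2^\ell\to\F_2^r,\qquad h_\sigma:\F_2^\ell\to\F_2^r,\qquad\Gamma_\sigma:\F_2^\ell\to\F_2^{\ell\times D},
\]
where $\ell$ and $\Dec$ depend on $\sigma$ only through its length, such that for all $a$ and $z$:
\begin{enumerate}
\item[(i)] $\Dec(a+\Gamma_\sigma(a)z)=\Phi(\sigma,z)+h_\sigma(a)$;
\item[(ii)] $a$ is computable in polynomial time from $\sigma$, $z$ and $a+\Gamma_\sigma(a)z$;
\item[(iii)] $h_\sigma^{-1}(0)$ has size $2^{\ell-r}$ and is indexable given $\sigma$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We treat each output bit separately and concatenate the results, so consider one bit. Equip the machine for this bit with a clock and a unique accepting configuration. Number its configurations $0,\dots,S$, with $0$ initial and $S$ accepting, so that every step increases the number. Here $S\le\poly(|\sigma|,D,r)$. Once $\sigma$ is fixed, the indicator of a step from $i$ to $j$ is an affine function $\omega_{ij}(z)$, equal to $0$, $1$, $z_k$ or $1+z_k$ for some $k$.

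Let $\mathcal H$ be the set of $S\times S$ matrices over $\F_2$ with ones on the subdiagonal and zeros below it. Identify $\mathcal H$ with $\F_2^\ell$, where $\ell=S(S+1)/2$. Define $W(z)\in\mathcal H$ by $W(z)_{ij}=\omega_{i-1,j}(z)$ for $i\le j$. Its leading principal minors satisfy $d_0=1$ and $d_j=\sum_{i<j}\omega_{ij}d_i$. Thus $d_j$ counts the computation paths from $0$ to $j$ modulo two, and $\det W(z)=\Phi(\sigma,z)$. If $E$ has a single one in position $(1,S)$, then $\det(Y+E)=\det Y+1$ for $Y\in\mathcal H$. In particular, each value of the determinant is taken $2^{\ell-1}$ times on $\mathcal H$.

Let $\mathcal G$ be the group of pairs $(U,V)$ of upper unitriangular matrices in which $V$ differs from the identity only in its last column. It has order $2^{\ell-1}$. It acts on $\mathcal H$ by $Y\mapsto UYV^{-1}$ and preserves determinants. Using the subdiagonal ones, row operations clear all other entries of the first $S-1$ columns. Column operations then clear the last column except for its top entry, which equals $\det Y$. Hence $\mathcal G$ is transitive on each determinant class, and by counting it acts freely. So, for every $z$, the map
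\begin{equation}\label{eq:bij}
\mathcal G\times\F_2\to\mathcal H,\qquad(U,V,h)\mapsto U\bigl(W(z)+hE\bigr)V^{-1}
\end{equation}
is a bijection. It is inverted by finding $h$ from the determinant and then applying the elimination above to the given matrix and to $W(z)+hE$.

Given $a\in\mathcal H$, let $(U,V,h)$ be its preimage under \eqref{eq:bij} at $z=0$, and put $h_\sigma(a)=h$. For this triple, the right side of \eqref{eq:bij} is an affine function of $z$, which we write as $a+\Gamma_\sigma(a)z$. Then (i) holds with $\Dec=\det$. For (ii), invert \eqref{eq:bij} at $z$ and evaluate it at $0$. For (iii), the set $h_\sigma^{-1}(0)$ is parametrized by $\mathcal G$.
\end{IEEEproof}

The second lemma recovers a small set of tags from a sum. It uses the superimposed codes of Kautz and Singleton \cite{KS64}.

\begin{lemma}\label{lem:sum}
There are $D\le\poly(T,\lambda)$ and a polynomial-time injection $\alpha:\{0,1\}^\lambda\to\F_2^D$ such that a log-space function recovers every set $\Delta$ of $T$ tags from $\sum_{\tau\in\Delta}\alpha(\tau)$.
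\end{lemma}

\begin{IEEEproof}
Let $Q$ be the least prime greater than $2T\lambda$. Regard a tag as a polynomial over $\F_Q$ of degree less than $\lambda$ with coefficients in $\{0,1\}$. The vector $\alpha(\tau)$ is an array of $(\lambda+1)$-bit cells indexed by $\F_Q^2$. The cells $(\xi,\tau(\xi))$ contain $(1,\tau)$, and all others are zero.

Any tag $\tau$ agrees with a member of $\Delta\setminus\{\tau\}$ at fewer than $Q/2$ points $\xi$ in total. Hence $\tau\in\Delta$ if and only if cell $(\xi,\tau(\xi))$ of the sum equals $(1,\tau)$ for more than $Q/2$ values of $\xi$. It suffices to apply this test to the content of each cell, which takes logarithmic space.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:layer}]
Put $r=\lceil\log(4R/\eta)\rceil$ and $A=\lfloor2^r/R\rfloor\ge2/\eta$. Take $\alpha$ and $D$ from Lemma~\ref{lem:sum}, and identify $\F_2^D$ with $\F=\F_{2^D}$. For $\hat\sigma=(\sigma,\theta,e_0)$ with $\theta\in\F$ and $e_0\in[0:A-1]$, define the $r$-bit integer
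\[
\Phi(\hat\sigma,z)=A\cdot F(\sigma,\Delta)+e_0,
\]
where $\Delta$ is the set recovered from $\theta+z$. If this does not produce $T$ tags, put $\Phi=0$. Apply Lemma~\ref{lem:enc} to $\Phi$, and set
\[
\Lambda_0=\ell D+\lambda+r+\lceil\log(2/\eta)\rceil.
\]
We may assume that $\ell\ge|\hat\sigma|$. For $\Lambda\ge\Lambda_0$, put $D'=\Lambda-\ell D$ and split each payload as $w_i=(w_i',w_i'')\in\F^\ell\times\F_{2^{D'}}$.

\emph{The syndrome.} The part $w''$ serves only to absorb rounding. Regard the tags as elements of $\F_{2^{D'}}$, and let $\tilde f$ be the polynomial of degree less than $n$ with $\tilde f(\tau_i)=w_i''$. Read its top $T$ coefficients as an integer below $2^{D'T}$, and write that integer as $Ae_1+e_0$ with $0\le e_0<A$. Put $\alpha_i=\alpha(\tau_i)$ and $\hat\sigma=(\sigma,\sum_{i=1}^n\alpha_i,e_0)$.

Let $f=\sum_{j<n}f_jX^j$, with $f_j\in\F^\ell$, satisfy $f(\alpha_i)=w_i'$ for all $i$. Let $\Tr:\F^\ell\to\F_2^\ell$ be the coordinatewise trace, and put $a=\Tr(f_{m-1})$. The trace form is nondegenerate, so there is a unique $g\in\F^\ell$ with
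\[
\Tr(gz)=\Gamma_{\hat\sigma}(a)z\qquad\text{for all }z\in\F.
\]
Define
\[
H_{\sigma,\tau}(\bw)=\bigl(f_m+g,\ f_{m+1},\dots,f_{n-1},\ h_{\hat\sigma}(a),\ e_1\bigr),
\]
written as an integer in mixed radix. The number of possible values is
\[
M=2^{\ell DT}\,2^r\left\lceil\frac{2^{D'T}}{A}\right\rceil
\le2^{\Lambda T}\left(\frac{2^r}{A}+2^{r-D'T}\right)
\le2^{\Lambda T}\left(R+\frac RA+\frac\eta2\right)\le(1+\eta)R\,2^{\Lambda T}.
\]

\emph{Proof of (a).} The syndrome gives $(f_m+g)X^m+\sum_{j>m}f_jX^j$. Subtracting its values from the surviving $w_i'$ gives the values of
\[
f^*=\sum_{j<m}f_jX^j+gX^m
\]
at the points $\alpha_i$, $i\in I$. The polynomial of degree less than $m$ through these values is
\begin{equation}\label{eq:interp}
\bar f=f^*-g\prod_{i\in I}(X-\alpha_i).
\end{equation}
Its coefficient of $X^{m-1}$ is $f_{m-1}+gz$, where $z=\sum_{i\in I}\alpha_i$. The trace of this coefficient is $a+\Gamma_{\hat\sigma}(a)z$. Since $h_{\hat\sigma}(a)$ is part of the syndrome, Lemma~\ref{lem:enc}(i) gives $\Phi(\hat\sigma,z)$. We have $\theta+z=\sum_{i\notin I}\alpha_i$, so division by $A$ yields the report and $e_0$.

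\emph{Proof of (b).} From $e_0$ and $e_1$ we obtain the top $T$ coefficients of $\tilde f$, and interpolation gives the others. From $\sigma$, $\tau$ and $e_0$ we obtain $\hat\sigma$. Lemma~\ref{lem:enc}(ii) then gives $a$, and hence $g$. Now \eqref{eq:interp} gives $f^*$, and the syndrome gives $f$. Evaluating $f$ and $\tilde f$ recovers $\bw$.

\emph{Proof of (c).} A word with zero syndrome is specified uniquely by the following choices. First choose $e_0\in[0:A-1]$ and the lower $m$ coefficients of $\tilde f$. This determines $\tilde f$ and $\hat\sigma$. Next choose $a\in h_{\hat\sigma}^{-1}(0)$, a vector $f_{m-1}$ of trace $a$, and arbitrary $f_0,\dots,f_{m-2}$. The remaining coefficients must be $f_m=g$ and $f_j=0$ for $j>m$. All these choices are indexable, and their number is
\[
Z=A\,2^{D'm}\cdot2^{\ell Dm-r}=2^{\Lambda m}\frac{A}{2^r}\ge2^{\Lambda m}\left(\frac1R-\frac1{2^r}\right)\ge(1-\eta)\frac{2^{\Lambda m}}R.
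\]
\end{IEEEproof}

\section{Codes for Arbitrary $t$ and $b$}\label{sec:codes}

In this section, we prove the lower bound over alphabets whose size depends on the total number $T=tb$ of deleted symbols.

\begin{theorem}\label{thm:total}
There is an absolute constant $c_1$ such that, whenever $m\ge1$, $0<\eps\le1/2$ and $\log q\ge(tb\log n/\eps)^{c_1}$, there is a locating code in $\Sigma_q^n$ of size at least $(1-\eps)q^m/K$.
\end{theorem}

\subsection{Short Words}

If the word is short, the secret can list all the tags in order. The report can then name the deleted positions directly. In the alphabet $\Sigma_{q_0}\times\{0,1\}^\Lambda$, we call the first component of a symbol its \emph{label}.

\begin{proposition}\label{prop:key}
Let $m=n-tb\ge0$, $q_0\le2^\lambda$ and $0<\eta<1$. There is $\Lambda_1\le\poly(n,\lambda,\log(1/\eta))$ such that the following holds for all $\Lambda\ge\Lambda_1$ and $q_1=q_02^\Lambda$. The words $\bv$ of length $n$ over $\Sigma_{q_0}\times\{0,1\}^\Lambda$ with distinct labels have efficiently computable keys
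\[
\Key_t^b(\bv)\in[0:M-1],\qquad M\le(1+\eta)Kq_1^T,
\]
where $M=q_1^T$ if $m=0$. The word $\bv$ and the deleted positions are efficiently computable from the key and any member of $D_t^b(\bv)$.

If $m\ge1$, then for each sequence of distinct labels the words with these labels and key zero form an indexable set. Its size does not depend on the labels and is at least $(1-\eta)2^{\Lambda m}/(Kq_0^T)$.
\end{proposition}

\begin{IEEEproof}
If $m=0$, the key is the word itself. Otherwise, use a reporting layer whose tags are the labels and whose secret is the sequence of all labels. Given the deleted tags, $F$ looks up their positions in the secret. The start $p_i$ is the $((i-1)b+1)$-st smallest of these positions. The report consists of the rank of the placement and the deleted labels in order of position, so $R=Kq_0^T$.

Let the key be the syndrome of this layer. By Theorem~\ref{thm:layer}(a), the decoder learns the deleted positions and their labels. It then knows all tags and the secret, and part (b) gives $\bv$. The last assertion is part (c).
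\end{IEEEproof}

We will use two elementary facts. Given $n$ and $\eta$, put
\begin{equation}\label{eq:lambda}
\lambda=\lceil\log(2n^2/\eta)\rceil.
\end{equation}
\begin{enumerate}
\item[(F1)] Over an alphabet of size at least $2^{\lambda-1}$, at least a $1-\eta$ fraction of the words of any length up to $n$ have distinct symbols.
\item[(F2)] If $q\ge Y2^{\lambda+\Lambda_{\min}}$, there are integers $\Lambda\ge\Lambda_{\min}$ and $q_0\in[2^{\lambda-1}:2^\lambda]$ with $(1-\eta/n)q\le Yq_02^\Lambda\le q$.
\end{enumerate}
The first is a union bound. For the second, choose $\Lambda$ with $2^{\lambda-1}\le q/(Y2^\Lambda)<2^\lambda$ and round this quotient down.

\subsection{Long Words}

A long word will be cut into short blocks. The secret cannot hold the keys of all blocks, but it can hold enough sums of keys to retrieve those of the damaged ones.

Let $(\kappa_j)_{j\in[0:n]}$ be a sequence in $\Z_M$, and let $k\ge1$. Its \emph{$k$-table} lists the sums of $\kappa_j$ over all residue classes of $j$ modulo each of the first $\lceil k\log n\rceil+1$ primes. The table has $\poly(k,\log n)$ entries.

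\begin{lemma}\label{lem:table}
Let $j\in[0:n]$ and $J\subseteq[0:n]\setminus\{j\}$ with $|J|\le k$. Some entry of the $k$-table is a sum that includes the index $j$ and no index in $J$. The first such entry can be found from $j$, $J$ and the table in logarithmic space.
\end{lemma}

\begin{IEEEproof}
The positive integer $\prod_{j'\in J}|j-j'|\le n^k$ has at most $k\log n$ prime factors. Take the first prime that does not divide it, and the residue class of $j$.
\end{IEEEproof}

We say that this entry \emph{isolates $j$ from $J$}. Together with $j$, $J$ and the terms outside $J\cup\{j\}$, it determines $\kappa_j$.

To make the block boundaries visible, we prepare several families of markers and use one that the deletions have missed. This idea is due to Brakensiek, Guruswami and Zbarsky \cite{BGZ18}. Here the families that are not used carry message symbols, so that only one family costs redundancy.

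\begin{IEEEproof}[Proof of Theorem~\ref{thm:total}]
Put $\eta=\eps/(100T)$, take $\lambda$ from \eqref{eq:lambda}, and define the integers
\begin{gather*}
C=T+1,\qquad B_0=3C\eta^{-2}\lceil\log(2nC/\eta)\rceil,\qquad G=\frac{B_0}{\eta C},\\
B=(1+4\eta)GC,\qquad B'=(1+\eta)B,\qquad n_0=\frac{C(B_0+G)}{\eta}.
\end{gather*}
All of them are at most $\poly(T,\log n,1/\eps)$.

Suppose first that $n<n_0$. Choose $q_0$ and $\Lambda\ge\Lambda_1$ by (F2) with $Y=1$, which is possible if $c_1$ is large enough. Take all words of Proposition~\ref{prop:key} with key zero. They form a locating code. By (F1), its size is at least
\[
(1-\eta)^2q_0^n\frac{2^{\Lambda m}}{Kq_0^T}\ge(1-\eta)^3\frac{q^m}K.
\]
From now on, assume that $n\ge n_0$.

\emph{Blocks.} Cut $[n]$ into segments of length $B_0$ and a shorter remainder. A word over the \emph{colors} $\Sigma_C$ is \emph{balanced} if every color occurs between $(1-\eta)B_0/C$ and $(1+\eta)B_0/C$ times in every full segment. By the Chernoff bound, the fraction of unbalanced words is at most $2nC\exp(-\eta^2B_0/(3C))\le\eta$. The balanced words are indexable, because the completions of a partly filled segment can be counted by dynamic programming over the colors.

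Fix a balanced word and a color $\gamma$. Define
\[
j_\gamma(i)=\left\lfloor\frac{|\{i'<i:\ i'\text{ has color }\gamma\}|}{G}\right\rfloor.
\]
The \emph{$\gamma$-block} $j$ is the interval on which $j_\gamma=j$. It contains at most $G$ positions of color $\gamma$, so its length is at most $GC/(1-\eta)+2B_0\le B$. The color $\gamma$ occurs at most $(1+\eta)n/C+B_0$ times in total. Thus all block indices lie in $[0:N-1]$, where
\[
N=\left\lfloor\frac{(1+\eta)n/C+B_0}{G}\right\rfloor+1.
\]
Since $n\ge n_0$, we have $NGC\le(1+2\eta)n$ and $m\ge(1-\eta)n$. Hence $NB'\le e^{10\eta}m$, and
\begin{equation}\label{eq:NB}
\binom{NB'}t\le e^{10\eta t}\frac{m^t}{t!}\le e^{10\eta t}K.
\end{equation}

\emph{Symbols.} Symbol $i$ consists of $u_i$, $v_i$, and one payload for each of $C+2$ reporting layers. The component $u_i\in\Sigma_C\times\Sigma_{q_0}$ is a color and a \emph{name}, where $q_0\in[2^{\lambda-1}:2^\lambda]$ is chosen below. The component $v_i$ lies in $\Sigma_{2^\lambda}\times\{0,1\}^{\Lambda_1}$, where $\Lambda_1$ suffices in Proposition~\ref{prop:key} for all lengths up to $B$. Put $q_1=2^{\lambda+\Lambda_1}$. We call $(\bu,\bv)$ \emph{good} if the colors are balanced, the names are distinct, and the labels of $\bv$ are distinct. The good pairs are indexable, and there are at least $(1-\eta)^3(Cq_0q_1)^n$ of them.

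For a color $\gamma$ and $s\in[t]$, let $\kappa_j^{\gamma,s}$ be the key $\Key_s^b$ of the restriction of $\bv$ to $\gamma$-block $j$. Put $\kappa_j^{\gamma,s}=0$ if that block has fewer than $sb$ positions. The keys are less than
\[
(1+\eta)\binom Bsq_1^{sb}\le M_s\triangleq\binom{B'}sq_1^{sb}.
\]
Form the $t$-table of $(\kappa_j^{\gamma,s})_j$ in $\Z_{M_s}$. Using ranks and mixed radix, store each entry as a pair consisting of an $s$-subset of $[0:B'-1]$ and a word in $\Sigma_{q_1}^{sb}$.

\emph{Layers.} Put $R=\binom{NB'}tq_1^T$. Let $\zeta_\gamma\in\Z_R$, for $\gamma\in\Sigma_C$, satisfy $\sum_\gamma\zeta_\gamma=0$. We use the following reporting layers, each with parameter $\eta$.
\begin{itemize}
\item The \emph{set layer} has tags $u_i$. It reports the rank of the set of deleted tags, so its range is $\binom{Cq_0}T$.
\item The \emph{order layer} has tags $(i,u_i)$. It reports the permutation that sorts the deleted values $u_i$ by position, so its range is $T!$.
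\item For each color $\gamma$, \emph{layer $\gamma$} has tags $(u_i,j_\gamma(i))$ and range $R$. Its secret consists of $\zeta_\gamma$ and the tables for $\gamma$ and all $s\in[t]$.
\end{itemize}
The first two layers have no secret apart from the numerical parameters.

It remains to define the report of layer $\gamma$. Since $T<C$, some color does not occur among the deleted symbols. Let $\gamma^*$ be the least such color, which is determined by the deleted tags. If $\gamma\ne\gamma^*$, the report is $\zeta_\gamma$.

Suppose that $\gamma=\gamma^*$. A burst contains no position of color $\gamma$, so it lies within one $\gamma$-block. The deleted tags give the set $J$ of damaged blocks and the number $s_j$ of bursts in each $j\in J$. For $j\in J$, let $(S_j,\mathbf z_j)$ be the entry of the table for $(\gamma,s_j)$ that isolates $j$ from $J\setminus\{j\}$. The report consists of the rank of the $t$-set
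\[
\{jB'+e:\ j\in J,\ e\in S_j\}\subseteq[0:NB'-1]
\]
and the concatenation of the words $\mathbf z_j$, which has length $T$. It has at most $R$ possible values.

All reports are log-space functions. All tags, secrets and reports have $\poly(T,\log n,1/\eps)$ bits, uniformly in $q_0$. So one number $\Lambda_0\le\poly(T,\log n,1/\eps)$ serves all layers. If $c_1$ is large enough, (F2) with $Y=Cq_1$ gives $q_0$ and a total payload length $\Lambda\ge(C+2)\Lambda_0$. Divide this length among the layers so that each has at least $\Lambda_0$ bits. The resulting alphabet has size $Cq_0q_12^\Lambda\in[(1-\eta/n)q,q]$, and we embed it in $\Sigma_q$.

\emph{Encoding.} A message consists of a good pair $(\bu,\bv)$, a zero-sum vector $(\zeta_\gamma)$, and one index for each layer. The first two items determine all tags and secrets. Each index selects a payload word with zero syndrome, by Theorem~\ref{thm:layer}(c).

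\emph{Decoding.} All syndromes are zero. Hence the decoder can read a layer's report as soon as it knows the survivors' tags in that layer.
\begin{enumerate}
\item It reads the set layer and obtains the set of deleted values $u_i$. This gives $\gamma^*$.
\item No symbol of color $\gamma^*$ is deleted, so it can compute $j_{\gamma^*}$ for every survivor. It reads layer $\gamma^*$ and obtains $J$, the numbers $s_j$, and the isolating entries.
\item It knows every undamaged block, so it obtains $\kappa_j^{\gamma^*,s_j}$ for each $j\in J$ by subtraction. The length of block $j$ is $s_jb$ plus the number of its survivors. Proposition~\ref{prop:key} now gives $\bv$ and all deleted positions.
\item It knows the position of every survivor, so it reads the order layer and recovers $\bu$.
\item It now knows the tags of all layers. It reads $\zeta_\gamma$ for each $\gamma\ne\gamma^*$, and finds $\zeta_{\gamma^*}$ from the zero sum. All secrets are now known, and Theorem~\ref{thm:layer}(b) gives all payloads and their indices.
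\end{enumerate}
Thus the encoder is injective, and its image is a locating code.

\emph{Size.} We have $\binom{Cq_0}TT!\le(Cq_0)^T$. So the number of messages is at least
\[
(1-\eta)^3(Cq_0q_1)^n\cdot R^{C-1}\cdot\frac{(1-\eta)^{C+2}\,2^{\Lambda m}}{(Cq_0)^TR^C}
=(1-\eta)^{C+5}\frac{(Cq_0q_12^\Lambda)^m}{\binom{NB'}t}.
\]
By \eqref{eq:NB}, this is at least $(1-\eta)^{T+7}e^{-10\eta t}q^m/K\ge(1-\eps)q^m/K$.
\end{IEEEproof}

\section{Removing the Dependence on the Burst Length}\label{sec:rows}

For long bursts, we apply Theorem~\ref{thm:total} to a few evenly spaced rows. This locates every burst approximately. A binary search over the other rows then finds the exact starts, at a cost of one bit per burst at each step.

\begin{theorem}\label{thm:rows}
There is an absolute constant $c_2$ such that, whenever $m\ge b$, $0<\eps\le1/2$ and $\log q\ge(t\log n/\eps)^{c_2}$, there is a locating code in $\Sigma_q^n$ of size at least $(1-\eps)q^m/K$.
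\end{theorem}

\begin{IEEEproof}
Put $b_0=12t^2/\eps$. If $b<2b_0$, Theorem~\ref{thm:total} applies. Otherwise, let $L\ge1$ be the largest integer with $2^L\le b/b_0$. Put $\eta=\eps/(8n)$ and take $\lambda$ from \eqref{eq:lambda}. Let $m_\rho\ge1$ be the number of survivors in row $\rho$, so that this row has length $m_\rho+t$.

\emph{Top rows and levels.} The \emph{top rows} are the rows $\rho\equiv1\pmod{2^L}$. There are $b'=\lceil b/2^L\rceil\le2b_0$ of them. Their total number $m'$ of survivors satisfies
\[
m'\le\frac m{2^L}+\left\lceil\frac mb\right\rceil\le\frac m{2^L}+\frac{2m}b.
\]
As $2^L\le b/b_0\le m/b_0$, it follows that $2^L(m'+t)\le m(1+3t/b_0)$. Therefore
\begin{equation}\label{eq:levels}
2^{Lt}\binom{m'+t}t\le\frac{m^t}{t!}\left(1+\frac{3t}{b_0}\right)^t\le e^{\eps/4}K.
\end{equation}

Every other row $\rho$ is a \emph{lower row}. Its \emph{level} is the number $k\in[0:L-1]$ for which $\rho-1$ is an odd multiple of $2^k$. Its \emph{parents} are the rows
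\[
\rho^-=\rho-2^k,\qquad\rho^+=\min\{\rho+2^k,\ b+1\},
\]
where row $b+1$ means row $1$. The parents are distinct, and each is a top row or has a higher level. Every level is nonempty, and within one level the intervals $[\rho^-+1:\rho^+]$ are pairwise disjoint.

\emph{What the parents reveal.} Fix a lower row $\rho$ of level $k$. Let $\pi_i\in[2:b+1]$ be congruent to $p_i$ modulo $b$. In any row $\rho'$, burst $i$ deletes the position
\[
d_i(\rho')=p_i+\bigl((\rho'-\pi_i)\bmod b\bigr),
\]
which is the $i$-th deleted position of that row. Call burst $i$ \emph{ambiguous at $\rho$} if $\pi_i\in[\rho^-+1:\rho^+]$. Each burst is ambiguous at no more than one row of each level. Put $e_i=d_i(\rho^-)+2^k$. The formula for $d_i$ gives the following.
\begin{itemize}
\item If burst $i$ is not ambiguous, then $d_i(\rho^+)>d_i(\rho^-)$ and $d_i(\rho)=e_i$. In this case put $X_i=\{e_i\}$.
\item If burst $i$ is ambiguous, then $d_i(\rho^+)<d_i(\rho^-)$ and $d_i(\rho)\in\{e_i-b,e_i\}$. In this case put $X_i=\{e_i-b,e_i\}\cap[n]$.
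\end{itemize}
Thus the deleted positions in the two parents determine the ambiguous bursts and the sets $X_i$.

Merge intersecting sets $X_i$ until the resulting sets, called \emph{windows}, are disjoint. Since $e_{i+1}\ge e_i+b$, only consecutive sets can intersect, and $X_i$ meets $X_{i+1}$ only if $e_{i+1}=e_i+b$ and burst $i+1$ is ambiguous. A window formed from $s$ bursts therefore consists of $s$ or $s+1$ consecutive positions of row $\rho$, exactly $s$ of which are deleted. Its length is $s+1$ only if all its bursts are ambiguous. No position of row $\rho$ outside the windows is deleted.

\emph{Symbols.} Every symbol has $2L$ \emph{fields} $w^{k,-},w^{k,+}$, for $k\in[0:L-1]$, of $\Lambda\ge\lambda$ bits each. A symbol in a top row has one further component, in $\Sigma_{q'}$ with $q'=\lfloor q/2^{2L\Lambda}\rfloor$. A symbol in a lower row has a further component $v\in\Sigma_{q_0}\times\{0,1\}^{\Lambda_1}$ and a spare field of at least $\lambda$ bits. Here $\Lambda_1$ suffices in Proposition~\ref{prop:key} for all lengths up to $t+1$. The number $q_0$ and the length of the spare field are given by (F2) with $Y=2^{\Lambda_1+2L\Lambda}$. Put $q_1=q_02^{\Lambda_1}$.

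\emph{One layer for each lower row.} Let $\bv^\rho$ be the word of $v$-components in a lower row $\rho$. We require its labels to be distinct. For each $s\in[t]$ and $n'\in\{s,s+1\}$, consider the sequence whose $j$-th term is $\Key_s^1(v^\rho_j,\dots,v^\rho_{j+n'-1})$, with undefined terms equal to zero. Form its $2t(t+1)$-table modulo the number $M$ of key values in Proposition~\ref{prop:key}. This modulus is $q_1^s$ if $n'=s$. If $n'=s+1$, it is at most
\begin{equation}\label{eq:window}
(1+\eta)(s+1)q_1^s\le(1+\eta)(2q_1)^s.
\end{equation}

We also attach bits $\zeta_{\rho,1},\dots,\zeta_{\rho,t}$ to row $\rho$, subject to
\begin{equation}\label{eq:parity}
\sum_{\rho\text{ of level }k}\zeta_{\rho,i}\equiv0\pmod2\qquad\text{for all }k\in[0:L-1],\ i\in[t].
\end{equation}

The reporting layer of a row $\rho$ of level $k$ is stored in its parents. Its payloads are the fields $w^{k,-}$ of row $\rho^-$ and $w^{k,+}$ of row $\rho^+$. No field is used by two layers. The tags are the positions in $[n]$, and exactly $2t$ of them are deleted. The secret consists of the tables and the bits of row $\rho$.

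From the deleted tags, the report function computes the windows. Consider a window with $s$ bursts and length $n'$ that starts at index $j$ of the row. Let $J$ be the set of all other indices at which an interval of length $n'$ meeting some window starts. The windows contain at most $2t$ positions, so $|J|\le2t(t+1)$. The report contains, for each window, the entry of the table for $(s,n')$ that isolates $j$ from $J$. It also contains $\zeta_{\rho,i}$ for every burst $i$ that is not ambiguous at $\rho$. These items are written in mixed radix, with radices determined by the deleted tags. A window of length $s+1$ contains only ambiguous bursts, so by \eqref{eq:window} the range can be taken to be
\[
R=\lfloor(1+\eta)^t(2q_1)^t\rfloor.
\]

The report is a log-space function, and the secret has $\poly(t,\log n,\log(1/\eps))$ bits. So Theorem~\ref{thm:layer} applies with parameter $\eta$ and some $\Lambda\le\poly(t,\log n,\log(1/\eps))$, uniformly in $q_0$. Recall that $L\le\log n$ and $b'\le24t^2/\eps$. If $c_2$ is large enough, then (F2) applies as stated above, $q'\ge n/\eta$, and Theorem~\ref{thm:total} applies to the top rows with alphabet size $q'$, burst length $b'$ and error $\eps/4$. The alphabet used in each row then has size between $(1-\eta/n)q$ and $q$.

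\emph{Encoding.} The message consists of the following choices:
\begin{itemize}
\item a codeword of Theorem~\ref{thm:total}, placed in the $\Sigma_{q'}$-components of the top rows;
\item the words $\bv^\rho$ with distinct labels, and bits satisfying \eqref{eq:parity};
\item a payload word with zero syndrome for the layer of each lower row;
\item for each field of each row that no layer uses, a word of a Reed--Solomon code of length $m_\rho+t$ and dimension $m_\rho$.
\end{itemize}
The Reed--Solomon codes exist because every field has at least $\lambda\ge\log n$ bits.

\emph{Decoding.} First decode the code in the top rows, which also gives their deleted positions. Then process the levels $L-1,\dots,0$. When row $\rho$ is reached, the deleted positions of its parents are known. The decoder therefore knows the windows and can read the report of the layer of $\rho$. It knows how many survivors each window has, so it knows $\bv^\rho$ outside the windows and the received part of each window. It obtains the key of each window by subtraction. Proposition~\ref{prop:key} then gives $\bv^\rho$ and the deleted positions of row $\rho$.

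After a level has been processed, at most one bit in each of its equations \eqref{eq:parity} is missing, so all its bits are determined. All secrets of the level are now known, and Theorem~\ref{thm:layer}(b) gives the payloads. Finally, erasure decoding recovers the remaining fields. Thus we have a locating code.

\emph{Size.} Ignore \eqref{eq:parity} for the moment. For a lower row $\rho$, the number of choices of $\bv^\rho$, its $t$ bits and its layer's payloads is at least
\[
(1-\eta)q_1^{m_\rho+t}\cdot2^t\cdot\frac{(1-\eta)2^{\Lambda(m_{\rho^-}+m_{\rho^+})}}{R}
\ge(1-\eta)^{t+2}\,q_1^{m_\rho}\,2^{\Lambda(m_{\rho^-}+m_{\rho^+})}.
\]
So, up to these factors $(1-\eta)^{t+2}$, each $v$-component and each field of a row $\rho$ contributes its alphabet size to the power $m_\rho$. The top code contributes at least $(1-\eps/4)(q')^{m'}/\binom{m'+t}t$, and \eqref{eq:parity} costs a factor $2^{Lt}$. The number of messages is therefore at least
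\[
(1-\eta)^{b(t+2)+1}\left(1-\frac\eps4\right)\frac{q^m}{2^{Lt}\binom{m'+t}t}.
\]
Since $b\le m$, we have $b(t+2)+1\le2n$. By \eqref{eq:levels}, the size is at least $(1-\eps/4)^3q^m/K\ge(1-\eps)q^m/K$.
\end{IEEEproof}

\section{A Matching Upper Bound}\label{sec:upper}

The upper bounds in \cite{KTW25,WKYD26} count separately the codewords that have a descendant with a repeated symbol. We follow that argument, but consider only repetitions within a row. This removes the assumption $b\mid n$.

\begin{theorem}\label{thm:upper}
For all $q\ge2$ and $n>tb$,
\[
M_q(n,(t,b))\le\frac{q^m}{K^*}+mq^{m-1}.
\]
\end{theorem}

\begin{IEEEproof}
Call $\by\in\Sigma_q^m$ \emph{degenerate} if $y_k=y_{k+b}$ for some $k\le m-b$. There are at most $mq^{m-1}$ degenerate words. The balls of a code are disjoint, so at most this many codewords have a degenerate word in their ball. It suffices to show that $|D_t^b(\bx)|\ge K^*$ for every other word $\bx$.

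The placements correspond to the sequences $0\le s_1\le\dots\le s_m\le t$, through $y_k=x_{k+bs_k}$. Let $J=\{k\in[m]:k\le m-b\text{ or }k>b\}$, so that $|J|=m^*$. We claim that $x_{k+bs}\ne x_{k+bs'}$ for all $k\in J$ and $0\le s<s'\le t$.

If $k\le m-b$, take $s_j=s$ for $j\le k$ and $s_j=s'-1$ for $j>k$. The two symbols then appear as $y_k$ and $y_{k+b}$. If $k>b$, take $s_j=s+1$ for $j<k$ and $s_j=s'$ for $j\ge k$. They then appear as $y_{k-b}$ and $y_k$. In both cases they differ, because $\by$ is not degenerate.

By the claim, $\by$ determines $(s_k)_{k\in J}$. Every nondecreasing sequence in $[0:t]^J$ extends to $[m]$, and there are $\binom{m^*+t}t=K^*$ such sequences.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We have $K^*\le n^t$. For a large enough $c$, condition \eqref{eq:q} therefore gives $q\ge mK^*/\eps$, and the upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, we distinguish three cases.

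\textbf{Case 1:} $m\ge2b$. Here $K^*=K$, and Theorem~\ref{thm:rows} applies.

\textbf{Case 2:} $m=b+r$ with $0<r<b$. Rows $1,\dots,r$ form a word of length $(t+2)r$ that suffers $t$ bursts of length $r$. Place a code from Theorem~\ref{thm:rows} in these rows. Fill each other row with one freely chosen symbol, repeated. One copy of this symbol survives, so the code is efficiently decodable. Its size is at least
\[
(1-\eps)\frac{q^{2r}}{\binom{2r+t}t}\cdot q^{b-r}=(1-\eps)\frac{q^m}{K^*}.
\]

\textbf{Case 3:} $m\le b$. Here $K^*=1$. Fill each of the rows $1,\dots,m$ with one freely chosen symbol, repeated, and fill the other rows with zeros. The received word lists the chosen symbols, so this code has size $q^m$.
\end{IEEEproof}

\begin{example}\label{ex:short}
Let $n=5$, $t=1$ and $b=2$, so that $m=3$, $K=4$ and $K^*=3$. Take all words $(x_1,z,x_2,z,x_3)$ in which $z$ is arbitrary and $(x_1,x_2,x_3)$ belongs to a largest Tenengolts code. Such a word has the descendants $(x_i,z,x_j)$ with $i<j$, so the balls are disjoint. The code has at least $q^3/3$ words. Hence $K^*$ cannot be replaced by $K$ in Theorem~\ref{thm:main}.
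\end{example}

\section{Conclusion and Further Research}\label{sec:concl}

We determined $M_q(n,(t,b))$ within a factor $1\pm\eps$ for all $n>tb$, provided that $\log q\ge(t\log n/\eps)^c$. The optimum is attained to this accuracy by codes with efficient encoders and decoders. The constructions use the check symbols that erasure correction needs anyway to compute a description of the deleted positions.

Several questions remain open.
\begin{itemize}
\item The symbols in our codes are longer than $\log K$. Can $q^m/K$ be approached for a linear number of deletions when $q$ is polynomial in $n$?
\item Lemma~\ref{lem:enc} is a general simulation, and it makes $c$ large. Encodings designed for the particular reports used here should give much shorter symbols.
\item For fixed $q$ and $b$ and general $t$, our method does not decide whether the optimal redundancy is $(t+o(1))\log n$.
\end{itemize}

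\end{document}
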